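\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\sgn}{sgn}

\title{Non-Conservative Forces for State Estimation\\ against Sparse Integrity Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-dimensional state is measured by $m$ scalar sensors, and an attacker controls $p$ of them. A convex estimator can be viewed as an equilibrium of forces, one per sensor, each derived from a potential. We ask whether forces with no potential can resist more attacked sensors, and show that they can by a factor of order $n$. Suppose that the rows of the measurement matrix are i.i.d.\ with independent, symmetric and atomless entries, and that $m\geq Cn\log n$. No moment or tail assumption is made. We construct forces that resist $cm$ attacked sensors with high probability, where $c$ and $C$ are absolute constants. A coordinatewise iteration reaches the same accuracy at a geometric rate, in near-linear time per sweep. In contrast, for Pareto entries of any index below one, $O(m/n)$ attacked sensors break every estimator that minimizes a sum of symmetric convex sensor costs, even if the costs are designed for the given matrix. The order of this gap is the largest possible for sensors in general position.
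\end{abstract}

\section{Introduction}

In an integrity attack, an adversary takes over some sensors of a network and replaces their readings by arbitrary values. With enough redundancy the state can still be estimated by searching over the possible sets of attacked sensors~\cite{Fawzi}, but this search is expensive. The usual alternative is to minimize a sum of convex costs of the residues. Han, Mo and Xie~\cite{HMX} gave nearly matching sufficient and necessary conditions for such an estimator to be robust. They explained these conditions mechanically: each cost is a potential, each sensor pulls on the estimate with a bounded force, and any $p$ sensors must be weaker than the others together.

An equilibrium of forces makes sense without a potential. This article asks whether the potential is an obstacle to robustness. It does impose a restriction, since a conservative force from a scalar sensor must point along the direction which that sensor measures. Without a potential, a sensor can measure in one direction and push in another.

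\emph{Related Work}: For a fixed measurement matrix, the number of outliers tolerated by $l_1$ and related estimators is characterized in~\cite{HJKP,MM,HMX,HMX2}. The design of the costs is raised as an open problem in~\cite{HMX2}, and weights for the $l_1$ estimator are optimized numerically in~\cite{GSS}. Global minimizers of certain non-convex costs have the best possible breakdown point~\cite{MM}, but they require global optimization.

For Gaussian matrices, the $l_1$ estimator tolerates a constant fraction of attacked sensors~\cite{CT,DMT}. Other efficient methods~\cite{KKM,PJL} even allow the matrix to be corrupted, but they assume moment bounds on its rows. Without such assumptions, the standard tool is Forster's rescaling~\cite{Forster}, which is used for subspace recovery in~\cite{HM} and for randomly located outliers in~\cite{DPT}. When the attacker chooses the locations, it guarantees a fraction $1/(2n)$; see Remark~\ref{rem:forster}.

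Estimating equations that are not gradients are familiar as instrumental variable methods. Sign-based examples appear in~\cite{BM,JV,CH}. Kaido and W\"uthrich~\cite{KW} solve such equations through convex best responses of individual coordinates, and our iteration follows the same idea. Coordinatewise decoding with very heavy-tailed matrices is used for sparse recovery in~\cite{LZ}. The shape of our gains is motivated by the embeddings of $l_r$ into $l_1$, $1<r<2$, through heavy-tailed variables~\cite{JS}.

Our contribution is a choice of instruments that makes \emph{every} equilibrium robust to a constant fraction of attacked sensors, for all independent symmetric atomless entry distributions (Theorem~\ref{th:robust}), together with a fast algorithm (Theorem~\ref{th:alg}). To our knowledge, no efficient estimator was known to tolerate a dimension-free fraction in this generality. We also prove that conservative forces cannot do so (Theorem~\ref{th:cons}).

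Section~\ref{sec:setup} describes the model and the estimator. Section~\ref{sec:main} contains the results, and Section~\ref{sec:concl} concludes. Two technical lemmas are proved in the appendix.

\section{Problem Setup}\label{sec:setup}

\subsection{System Model}

Let $x\in\R^n$, $n\geq2$, be the state. Sensor $i\in\{1,\dots,m\}$ reports the scalar
\begin{align}
y_i=z_i+a_i,\qquad z_i=H_ix+w_i,
\end{align}
where $H_i$ is the $i$th row of a known matrix $H$, $w$ is the noise and $a$ is the attack.

\begin{definition}[$(p,m)$-sparse attack]
An attack is $(p,m)$-sparse if it has at most $p$ non-zero entries. The set of these attacks is denoted by $\mathcal A$.
\end{definition}

An estimator assigns to $y$ a set $g(y)\subseteq\R^n$ of possible estimates. We impose the robustness requirement of~\cite{HMX} on all of them.

\begin{definition}[Robustness]
The estimator $g$ is robust if $g(y)\neq\emptyset$ for all $y$, and $\bigcup_{a\in\mathcal A}g(z+a)$ is bounded for every $z$.
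\end{definition}

\begin{assumption}\label{as:1}
The rows of $H$ are independent copies of a row vector $X=(X_1,\dots,X_n)$ whose entries are independent, symmetric about $0$ and atomless.
\end{assumption}

The laws of the $X_j$ may differ and need not be known. The state, the noise and the attack may all depend on $H$. The letters $c,C,C_0$ denote positive absolute constants, and $c,C$ may change between occurrences.

\subsection{A General Estimator}

Let each sensor turn its own residue into a force in $\R^n$ through a possibly set-valued map $F_i$. The estimates are the equilibria
\begin{align}\label{eq:general}
g(y)\triangleq\Big\{\hat x:\ 0\in\sum_{i=1}^mF_i(y_i-H_i\hat x)\Big\}.
\end{align}
Every such estimator is translation invariant, that is, $g(y+Hu)=g(y)+u$. We compare two classes.

\begin{enumerate}[(a)]
\item \emph{Conservative estimators.} Here $F_i=H_i\T\partial f_i$, where the functions $f_i:\R\to\R$ are even and are either all convex or all continuously differentiable. In the convex case $g(y)$ is the set of minimizers of $\sum_if_i(y_i-H_i\hat x)$, so this class contains all the estimators of~\cite{HMX} for scalar sensors. In the differentiable case $g(y)$ is the set of critical points.

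\item \emph{Saturated gain estimators.} Given gains $L_i\in\R^n$ and a width $\tau>0$, the equilibrium equation is
\begin{align}\label{eq:est}
\sum_{i=1}^mL_i\,\sigma\Big(\frac{y_i-H_i\hat x}{\tau}\Big)=0,\qquad
\sigma(t)\triangleq\begin{cases}t-t|t|/4,&|t|\leq2,\\ \sgn t,&|t|>2.\end{cases}
\end{align}
The function $\sigma$ is odd and $\sigma'(t)=(1-|t|/2)_+$. If $H_i\neq0$, the force of sensor $i$ has a potential only when $L_i$ is a multiple of $H_i\T$.
\end{enumerate}

\subsection{Choice of the Gains}\label{sec:gains}

Put $\chi(t)\triangleq\min\{|t|,1\}$, $\delta\triangleq1/(8n)$ and $N\triangleq\lceil m/2\rceil$. The rows $i>N$ are used only for calibration, and we set $L_i=0$ for them. For $i\leq N$ we set
\begin{align}\label{eq:gain}
L_{ij}\triangleq\phi_j(H_{ij}),
\end{align}
where $\phi_j$ is built from column $j$ as follows. Omitting the index $j$, define for $t>0$
\[
P(t)\triangleq\frac1{m-N}\sum_{i>N}\chi(H_{ij}/t)^2,\qquad V(t)\triangleq t^2P(t).
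\]
Both functions are continuous, and $V$ is non-decreasing. Almost surely $P$ decreases from $1$ to $0$, strictly wherever $P<1$. For $k=1,\dots,n$, let $s_k$ solve $P(s_k)=3k\delta$.

Start from $t_{-1}=0$ and $t_0=s_n$. As long as $t_l<s_1$, let $t_{l+1}$ be the smallest $t\in(t_l,s_1]$ such that
\begin{align}\label{eq:levels}
P(t)\leq P(t_l)/2\quad\text{and}\quad V(t)\geq2V(t_l),
\end{align}
or let $t_{l+1}=s_1$ if there is none. This stops at $t_J=s_1$ with $1\leq J\leq1+\log_2n$. Finally,
\begin{align}\label{eq:phi}
\phi\triangleq\sum_{l=0}^J2^{l/8}G_l,\qquad
G_l(\zeta)\triangleq\sgn(\zeta)\,\frac{\chi(\zeta/t_l)}{\sqrt{P(t_l)}}\,\mathbf 1\{|\zeta|>t_{l-1}\}.
\end{align}
Each $\phi_j$ is odd and bounded, and $L_{ij}H_{ij}\geq0$.

\section{Robust Analysis for a General Estimator}\label{sec:main}

Since $X$ may have no moments, we measure errors with the functional from Kolmogorov's three-series theorem,
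\[
\Psi(u)\triangleq\sum_{j=1}^n\psi_j(u_j),\qquad\psi_j(t)\triangleq\E\,\chi(tX_j)^2.
\]
Each $\psi_j$ is even, continuous and non-decreasing in $|t|$, with $\psi_j(0)=0$ and limit $1$ at infinity. Moreover, $\Psi(2u)\leq4\Psi(u)$ and $\Psi(u-v)\leq2\Psi(u)+2\Psi(v)$. A union bound and Chebyshev's inequality for $\sum_ju_jX_j\mathbf 1\{|u_jX_j|\leq1\}$ give
\begin{align}\label{eq:three}
\Pr\Big(|Xu|\leq1\text{ and }\max_j|u_jX_j|\leq1\Big)\geq1-\Psi(u).
\end{align}
Thus $\Psi((\hat x-x)/\tau)\leq1/8$ implies that $\hat x$ predicts the noiseless reading of a fresh sensor within $\tau$ with probability at least $7/8$. It also implies $|\hat x_j-x_j|\leq\tau/\operatorname{median}|X_j|$ for every $j$.

We begin with the properties of the gains. The proof is in the appendix.

\begin{lemma}\label{lem:gain}
Under Assumption~\ref{as:1}, the following holds with probability at least $1-Cn^2\exp(-cm/n)$ over the calibration rows. For all $j,k\in\{1,\dots,n\}$ there is $\beta_{jk}>0$ such that $Z=\beta_{jk}\phi_j(X_j)$ satisfies:
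\begin{enumerate}[(i)]
\item $|Z|\geq\chi(tX_j)$ whenever $\psi_j(t)\leq k\delta$;
\item $\E\min\{Z^2,|Z|^{3/2}\}\leq C_0k/n$;
\item $|Z|\leq C_0k$.
\end{enumerate}
\end{lemma}

\begin{remark}
By (i), a sensor pushes hard enough on every coordinate that contributes to its residue. By (ii), the pushes are not concentrated on a few sensors. The point of~\eqref{eq:phi} is that a single function has both properties at all scales $k$.
\end{remark}

Fix calibration rows for which Lemma~\ref{lem:gain} holds. For $v\in\R^n$ with $\Psi(v)=1/8$, define
\[
k_j\triangleq\lceil\psi_j(v_j)/\delta\rceil,\qquad\xi_j\triangleq\sgn(v_j)\beta_{jk_j},\qquad Z_j\triangleq\xi_j\phi_j(X_j),
\]
where $\beta_{j0}=0$. Then $k_j\leq n$ and $\sum_jk_j\leq2n$, so $\xi$ takes at most $2^n\binom{3n}{n}\leq16^n$ values. We call $(v,u,d)$ a \emph{test triple} if $\Psi(v)=1/8$ and either
\begin{enumerate}[(A)]
\item $u=\lambda v$ for some $\lambda\geq1$, and $d=0$; or
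\item $\Psi(u)\leq1/2$ and $d=u-v$.
\end{enumerate}
Type (A) will be used for the equilibria and type (B) for the algorithm. For a test triple and $\eta\in\R$, put
\begin{align}\label{eq:work}
W(X,\eta)\triangleq\sum_{j=1}^nZ_j\,\sigma(Xu-d_jX_j+\eta).
\end{align}
For type (A), this is the inner product of $\xi$ with the force of a sensor whose row is $X$ and whose disturbance is $\eta$.

\begin{lemma}\label{lem:mean}
Every test triple satisfies $\E\,W(X,0)\geq1/64$.
\end{lemma}

\begin{proof}
Let $Y_j=v_jX_j$. The $j$th argument of $\sigma$ in $W(X,0)$ is $\lambda(S_j+Y_j)$. Here $S_j=\sum_{l\neq j}v_lX_l$ for type (A), while $S_j=\sum_{l\neq j}u_lX_l$ and $\lambda=1$ for type (B). Define
\[
D_j^\lambda\triangleq\tfrac12\big[\sigma(\lambda(S_j+|Y_j|))-\sigma(\lambda(S_j-|Y_j|))\big]\geq0.
\]
The variable $Z_j$ is odd in $X_j$ and has the sign of $Y_j$. Averaging over the sign of $X_j$ and using Lemma~\ref{lem:gain}(i), we get
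\begin{align}\label{eq:meanlow}
\E\,W(X,0)=\sum_j\E\big[|Z_j|D_j^\lambda\big]\geq\sum_j\E\big[\chi(Y_j)D_j^\lambda\big].
\end{align}
Since $\sigma'\geq1/2$ on $[-1,1]$,
\begin{align}\label{eq:D}
|S_j|\leq1\ \Rightarrow\ D_j^1\geq\chi(Y_j)/4,\qquad
|S_j|\leq1<|Y_j|\ \Rightarrow\ D_j^\lambda\geq1/4.
\end{align}
For type (B), \eqref{eq:three} gives $\Pr(|S_j|\leq1)\geq1/2$. As $S_j$ is independent of $Y_j$, the right side of~\eqref{eq:meanlow} is at least $\Psi(v)/8=1/64$.

For type (A), let $\Omega=\{\max_l|Y_l|\leq1\}$, an event that does not depend on the signs. Averaging over signs again,
\[
\sum_j\E\big[\mathbf 1_\Omega\,\chi(Y_j)D_j^\lambda\big]=\E\big[\mathbf 1_\Omega\,(Xv)\,\sigma(\lambda Xv)\big].
\]
This is non-decreasing in $\lambda$, so on $\Omega$ we may replace $D_j^\lambda$ by $D_j^1$ in~\eqref{eq:meanlow}. Let $\Omega_j=\{|S_j|\leq1,\ \max_{l\neq j}|Y_l|\leq1\}$. This event is independent of $Y_j$ and has probability at least $7/8$ by~\eqref{eq:three}. Apply the first bound of~\eqref{eq:D} on $\Omega_j\cap\Omega$ and the second on $\Omega_j\setminus\Omega$. The result is $\E W(X,0)\geq\frac14\cdot\frac78\Psi(v)\geq1/64$.
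\end{proof}

The next lemma transfers this positivity to the actual sensors, uniformly over errors and attacks. Its proof is also in the appendix.

\begin{lemma}\label{lem:unif}
There is an absolute constant $\varepsilon>0$ with the following property. Call $\eta\in\R^m$ \emph{admissible} if $|\eta_i|\leq\varepsilon$ for all but at most $\varepsilon m$ indices. Under Assumption~\ref{as:1}, if $m\geq Cn\log n$, then with probability at least $1-\exp(-cm/n)$,
\begin{align}\label{eq:pos}
\sum_{i=1}^NW(H_i,\eta_i)>0
\end{align}
for all test triples and all admissible $\eta$.
\end{lemma}

We can now prove the main result.

\begin{theorem}[Robustness of non-conservative forces]\label{th:robust}
There are absolute constants $c,C>0$ such that the following holds. Suppose that Assumption~\ref{as:1} is satisfied, $m\geq Cn\log n$ and $p\leq cm$. With probability at least $1-\exp(-cm/n)$ over $H$, the estimator~\eqref{eq:est} with gains~\eqref{eq:gain} has these properties for every $\tau>0$:
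\begin{enumerate}[(i)]
\item It is robust to $(p,m)$-sparse attacks.
\item For all $x$, all $a\in\mathcal A$ and all $w$ such that
\begin{align}\label{eq:noise}
|w_i|\leq c\tau\quad\text{for all but at most $cm$ sensors},
\end{align}
every equilibrium $\hat x$ satisfies $\Psi((\hat x-x)/\tau)\leq1/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:unif}. Take $c\leq\varepsilon/3$, and take $C$ large enough that $n\leq cm$. For an equilibrium $\hat x$, put $u=(x-\hat x)/\tau$ and $\eta=(w+a)/\tau$, so that
\begin{align}\label{eq:equil}
\sum_iL_i\,\sigma(H_iu+\eta_i)=0.
\end{align}
We claim that~\eqref{eq:equil} cannot hold with $\eta$ admissible and $\Psi(u)\geq1/8$. Indeed, we could then write $u=\lambda v$ with $\lambda\geq1$ and $\Psi(v)=1/8$. Multiplying~\eqref{eq:equil} by $\xi\T$ would contradict~\eqref{eq:pos}. Under~\eqref{eq:noise} the vector $\eta$ is admissible, which proves (ii).

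For (i), let $w$ be arbitrary. The entries of $H$ are independent and atomless, so almost surely any $n$ rows are linearly independent. Hence there is $\nu>0$ such that, for every $u$, $|H_iu|\geq\nu\|u\|$ for all but at most $n-1$ indices. Choose $R$ such that $\nu R\geq2+\|w\|_\infty/\tau$ and such that $\Psi(u)\geq1/8$ whenever $\|u\|\geq R$.

If $\|u\|\geq R$, then $\sigma(H_iu+\eta_i)=\sigma(H_iu)$ outside a set of at most $p+n\leq\varepsilon m$ indices. Setting $\eta_i=0$ outside this set preserves~\eqref{eq:equil} and makes $\eta$ admissible, contrary to the claim. Therefore $\|\hat x-x\|<\tau R$ for all $a\in\mathcal A$.

It remains to show that an equilibrium exists for each $y$. Apply the last bound with $x=0$, $a=0$ and $w=sy$, $s\in[0,1]$. On a large sphere, the total force has no zero for any $s$. At $s=0$ it is an odd map, so its degree is odd by Borsuk's theorem~\cite{Deimling}. By homotopy invariance it has a zero inside the sphere at $s=1$.
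\end{proof}

With no cost to minimize, we need another way to compute an estimate. Choose $\tau\geq0$, and choose a positive $\tau_0\geq\tau$ such that $|y_i|\leq c\tau_0$ for all but at most $cm$ sensors, with $c$ as in Theorem~\ref{th:robust}. Start from $x^0=0$. In sweep $r\geq1$, put $\tau_r=\max\{\tau,2^{-r}\tau_0\}$, find for each $j$ separately a root $\Delta_j$ of
\begin{align}\label{eq:sweep}
\sum_iL_{ij}\,\sigma\Big(\frac{y_i-H_ix^{r-1}-H_{ij}\Delta_j}{\tau_r}\Big)=0,
\end{align}
and set $x^r=x^{r-1}+\Delta$.

The left side of~\eqref{eq:sweep} is non-increasing in $\Delta_j$ and goes from $\sum_i|L_{ij}|$ to $-\sum_i|L_{ij}|$. It is continuous and piecewise quadratic with at most $3m$ breakpoints. By sorting and binary search, a sweep takes $O(nm\log m)$ arithmetic operations and $n$ square roots.

\begin{theorem}[Computation]\label{th:alg}
On the event of Theorem~\ref{th:robust}, for all $x$, all $a\in\mathcal A$ and all $w$ satisfying~\eqref{eq:noise},
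\[
\Psi\big((x^r-x)/\tau_r\big)\leq1/8\qquad\text{for every }r\geq0.
\]
In particular, if $\tau>0$, the accuracy of Theorem~\ref{th:robust}(ii) is reached after $\lceil\log_2(\tau_0/\tau)\rceil$ sweeps. If $w=0$ and $\tau=0$, then $x^r\to x$ geometrically.
\end{theorem}

\begin{proof}
For $r=0$, we have $|H_ix|\leq2c\tau_0$ outside a set of at most $3cm$ indices. Hence $\eta=-Hx/\tau_0$ is admissible, and it satisfies~\eqref{eq:equil} with $u=x/\tau_0$. The claim in the previous proof gives $\Psi(x/\tau_0)<1/8$.

Suppose that the assertion holds for $r-1$. Put $u=(x-x^{r-1})/\tau_r$, $u'=(x-x^r)/\tau_r$ and $\eta=(w+a)/\tau_r$. Then $\eta$ is admissible, and $\Psi(u)\leq1/2$ because $\tau_{r-1}\leq2\tau_r$. The functions
\[
R_j(t)\triangleq\sum_iL_{ij}\,\sigma\big(H_iu-(u_j-t)H_{ij}+\eta_i\big)
\]
are non-decreasing, and~\eqref{eq:sweep} says that $R_j(u_j')=0$.

If $\Psi(u')>1/8$, choose $\theta\in(0,1)$ such that $v=\theta u'$ has $\Psi(v)=1/8$. Monotonicity gives $\xi_jR_j(v_j)\leq0$ for every $j$. But $\sum_j\xi_jR_j(v_j)$ is the sum in~\eqref{eq:pos} for the type (B) triple $(v,u,u-v)$, a contradiction.
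\end{proof}

\begin{remark}
The iterates are not claimed to converge to an equilibrium. They obey the same error bound. If the entries of $X$ are independent and atomless but not symmetric, both theorems apply to the $\lfloor m/2\rfloor$ differences $y_{2i}-y_{2i-1}$. Their rows satisfy Assumption~\ref{as:1}, and at most $p$ of them are attacked. Each force is then generated by a pair of sensors.
\end{remark}

We next turn to conservative estimators. The convex case of the following lemma is the necessary condition of~\cite{HMX,HMX2}. We include its short proof.

\begin{lemma}\label{lem:nec}
Let $p\geq1$ and $H_i\neq0$ for all $i$. If a conservative estimator is robust, then there are finite weights $\omega_i\geq0$, not all zero, such that
\begin{align}\label{eq:nsp}
\sum_{i\in\cI}\omega_i|H_iu|\leq\sum_{i\notin\cI}\omega_i|H_iu|\qquad\text{for all }u\in\R^n,\ |\cI|\leq p.
\end{align}
\end{lemma}

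\begin{proof}
Let $\omega_i$ be the supremum of the absolute values of the (sub)derivatives of $f_i$. The $\omega_i$ are not all zero, since otherwise every point would be an equilibrium. Take $z=0$, and let $R$ exceed the norm of every equilibrium under every attack in $\mathcal A$.

Fix $\cI$ and $u$. An equilibrium $\hat x$ under an attack on $\cI$ provides (sub)derivatives $q_i$ with $\sum_iq_iH_iu=0$. For $i\notin\cI$ we have $q_i\in\partial f_i(-H_i\hat x)$, so $|q_i|$ is bounded by $\omega_i$ and also by a finite constant independent of the attack. It suffices to show that the attacker can make $q_iH_iu$ approach $\omega_i|H_iu|$ for all $i\in\cI$ with $H_iu\neq0$. Singletons $\cI$ then show that the weights are finite, and general $\cI$ gives~\eqref{eq:nsp}.

In the convex case, take $a_i=tH_iu$ on $\cI$ and let $t\to\infty$.

In the differentiable case, fix any numbers $r_i$, $i\in\cI$, and consider
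\[
\Phi_s(\hat x)=\sum_{i\notin\cI}H_i\T f_i'(-H_i\hat x)+\sum_{i\in\cI}H_i\T f_i'\big(sr_i-(1-s)H_i\hat x\big),\qquad s\in[0,1].
\]
A zero of $\Phi_s$ is an equilibrium under the attack $a_i=s(r_i+H_i\hat x)$ on $\cI$, so there is none with $\|\hat x\|=R$. Since $\Phi_0$ is odd, $\Phi_1$ has a zero by the degree argument used above. The attacker can therefore realize $q_i=f_i'(r_i)$ for arbitrary $r_i$. This suffices because $f_i'$ is odd.
\end{proof}

\begin{theorem}[Failure of conservative forces]\label{th:cons}
For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Let the entries of $H$ be i.i.d.\ and symmetric, with $\Pr(|H_{ij}|>t)=t^{-\alpha}$ for $t\geq1$. If $p\geq C_\alpha m/n$, then with probability at least $1-n2^{-p}$ no conservative estimator is robust. The costs may depend on $H$ in any way.
\end{theorem}

\begin{proof}
List the entries of row $i$ by decreasing magnitude. Let $\mathcal T_i$ be the set of columns in the shortest initial segment for which
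\begin{align}\label{eq:top}
\sum_{j\in\mathcal T_i}|H_{ij}|>\sum_{j\notin\mathcal T_i}|H_{ij}|.
\end{align}
We first bound $\E|\mathcal T_i|$ independently of $n$. The ordered magnitudes have the joint law of $(\Gamma_j/\Gamma_{n+1})^{-1/\alpha}$, $j\leq n$, where $\Gamma_1,\Gamma_2,\dots$ are the partial sums of independent standard exponential variables. Let $\ell\geq1$ be the least integer such that $j/2\leq\Gamma_j\leq2j$ for all $j\geq\ell$. Chernoff's bound gives $\E\ell<\infty$. For every integer $b\geq1$,
\[
\sum_{j\leq\ell}\Gamma_j^{-1/\alpha}\geq2^{-1/\alpha}\ell^{1-1/\alpha},\qquad
\sum_{j>b\ell}\Gamma_j^{-1/\alpha}\leq\frac{2^{1/\alpha}\alpha}{1-\alpha}(b\ell)^{1-1/\alpha}.
\]
For a large enough $b=b(\alpha)$, the second bound is smaller than the first. Hence $\E|\mathcal T_i|\leq b\,\E\ell$.

Let $\cI_j=\{i:j\in\mathcal T_i\}$. The rows are independent and the columns are exchangeable, so $|\cI_j|$ is binomial with mean $\mu\leq b\,\E\ell\cdot m/n$. With $C_\alpha=2eb\,\E\ell$ we have $\Pr(|\cI_j|\geq p)\leq(e\mu/p)^p\leq2^{-p}$. Thus all the $\cI_j$ have at most $p$ elements with the stated probability.

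On this event, suppose that a conservative estimator is robust. Apply~\eqref{eq:nsp} with $\cI=\cI_j$ and $u$ the $j$th unit vector, and sum over $j$. We obtain
\[
\sum_i\omega_i\Big(\sum_{j\in\mathcal T_i}|H_{ij}|-\sum_{j\notin\mathcal T_i}|H_{ij}|\Big)\leq0,
\]
which contradicts~\eqref{eq:top}.
\end{proof}

\begin{remark}\label{rem:forster}
The matrices of Theorem~\ref{th:cons} satisfy Assumption~\ref{as:1}. For $m\geq Cn\log n$, dropping the potential therefore raises the tolerable number of attacked sensors from $O_\alpha(m/n)$ to $cm$, with probability tending to one as $n\to\infty$.

No larger order of improvement is possible if any $n$ rows of $H$ are linearly independent. In that case Forster's theorem~\cite{Forster} gives an invertible $Q$ such that the unit rows $h_i=H_iQ/\|H_iQ\|$ satisfy $\sum_ih_i\T h_i=(m/n)I$. For a unit vector $v$ we have $|h_iv|\leq1$ and $\sum_i|h_iv|\geq m/n$. For $p<m/(2n)$, the weights $\omega_i=1/\|H_iQ\|$ thus satisfy~\eqref{eq:nsp} strictly for all $u\neq0$, and the weighted $l_1$ estimator is robust by~\cite[Theorem~1]{HMX}. On the other hand, no translation invariant estimator is robust for $p\geq m/2$, since half of the sensors could report one state and half another.
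\end{remark}

Finally, Assumption~\ref{as:1} cannot be weakened to general position, whatever gains are used in~\eqref{eq:est}.

\begin{theorem}[Limit for dependent entries]\label{th:poly}
Let $H_i=(1,i,\dots,i^{n-1})$. If $p\geq m/(n+1)+2$, then no choice of gains makes~\eqref{eq:est} robust.
\end{theorem}

\begin{proof}
The Hobby--Rice theorem~\cite{HR} states that any $n$ integrable functions on an interval are orthogonal to some $\pm1$-valued step function with at most $n$ jumps. Hence there is such a function $\rho$ on $[\frac12,m+\frac12]$ whose averages $\rho_i$ over the cells $(i-\frac12,i+\frac12)$ satisfy $\sum_iL_i\rho_i=0$.

If $\rho$ has $n$ jumps, reverse its sign on the shortest of its $n+1$ intervals. Otherwise leave it unchanged. The new function has at most $n-1$ jumps and differs from $\rho$ only in a set $\cI$ of at most $m/(n+1)+2$ cells.

Form a polynomial with one root for each remaining jump. Place the root at $i$ if the jump is inside cell $i$, and at the jump itself otherwise. Let $u\neq0$ be its coefficient vector. With a suitable overall sign, each $i\notin\cI$ satisfies either $H_iu=0$ or $\sgn(H_iu)=\rho_i$.

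Choose $z_i$ with $\sigma(z_i/\tau)=\rho_i$, and let $a_i=-\lambda H_iu$ on $\cI$. Then $\hat x=-\lambda u$ solves~\eqref{eq:est} for every $\lambda>0$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Requiring sensor forces to come from potentials can cost a factor of order $n$ in robustness. For independent symmetric atomless entries, forces without a potential tolerate a constant fraction of attacked sensors, however heavy the tails are, and they lead to a fast algorithm. The constant $c$ obtained here is small and has not been optimized. Its best value, the need for the logarithm in $m\geq Cn\log n$, and the case of vector sensors remain open.

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:gain}}

Fix a column $j$ and omit its index. We first compare $P$ with $\psi$. Consider thresholds at which the tail probability of $|X_j|$ equals $b\delta/2$, $b=1,\dots,16n$. By Chernoff's bound, the empirical tail of the calibration rows is within a factor $2$ of the true tail at all these thresholds, except with probability $Cn\exp(-cm/n)$. By monotonicity, at every threshold each of the two tails is then at most twice the other plus $\delta$. Since $\chi(\zeta/t)^2=\int_0^1\mathbf 1\{|\zeta|>t\sqrt s\}\,ds$, we obtain
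\begin{align}\label{eq:calib}
P(t)\leq2\psi(1/t)+\delta,\qquad\psi(1/t)\leq2P(t)+\delta\qquad(t>0).
\end{align}
A union bound over the columns gives the stated probability. The rest of the proof uses only~\eqref{eq:calib}.

Write $P_l=P(t_l)$ and $V_l=V(t_l)$. Both inequalities in~\eqref{eq:levels} hold at $t=t_{l+1}$ when $l+1<J$. By minimality and continuity, every $l<J$ also satisfies
\begin{align}\label{eq:either}
P_{l+1}\geq P_l/2\quad\text{or}\quad V_{l+1}\leq2V_l.
\end{align}
Given $k$, put $q=3k\delta$, choose $0\leq l<J$ with $t_l\leq s_k\leq t_{l+1}$, and set $\beta_{jk}=\sqrt{2q}\,2^{-l/8}$. Since $P_{l+1}\leq q$,
\begin{align}\label{eq:decay}
P_{i-1}\leq2^{-(i-l-2)}q\qquad(l+2\leq i\leq J).
\end{align}

\begin{enumerate}[(i)]
\item Define
\[
T_t(\zeta)\triangleq\frac{\chi(\zeta/t)}{\sqrt{P(t)}}=\frac{\min\{|\zeta|,t\}}{\sqrt{V(t)}}.
\]
We have $T_{t_0}=|G_0|$. Splitting at $|\zeta|=t_{i-1}$ gives $T_{t_i}\leq|G_i|+(V_{i-1}/V_i)^{1/2}T_{t_{i-1}}$ for $i\geq1$. The coefficient is at most $2^{-1/2}$ for $i<J$ and at most $1$ for $i=J$. Hence
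\[
T_{t_l}\leq\sum_{i\leq l}2^{(i-l)/8}|G_i|,\qquad T_{t_{l+1}}\leq|G_{l+1}|+T_{t_l}.
\]
All the $G_i(\zeta)$ have the same sign, so both functions are at most $2^{-l/8}|\phi|$.

The first case of~\eqref{eq:either} gives $T_{s_k}\leq\sqrt2\,T_{t_l}$, and the second gives $T_{s_k}\leq\sqrt2\,T_{t_{l+1}}$. Therefore $\chi(\zeta/s_k)=\sqrt q\,T_{s_k}(\zeta)\leq\beta_{jk}|\phi(\zeta)|$. If $t\neq0$ and $\psi(t)\leq k\delta$, then $P(1/|t|)\leq3k\delta$ by~\eqref{eq:calib}. Thus $|t|\leq1/s_k$, and (i) follows.

\item Norms below refer to the law of $X_j$. Since $P_i\geq3\delta$, \eqref{eq:calib} gives $\|G_i\|_2^2\leq3$, and $\Pr(G_i\neq0)\leq3P_{i-1}$ for $i\geq1$. Write $Z=Z'+Z''$, where $Z'$ collects the levels $i\leq l+1$. Summing a geometric series gives $\|Z'\|_2\leq C\sqrt q$. H\"older's inequality gives $\|G_i\|_{3/2}\leq\|G_i\|_2\Pr(G_i\neq0)^{1/6}$, so by~\eqref{eq:decay}
\[
\|Z''\|_{3/2}\leq Cq^{1/2+1/6}\sum_{i\geq l+2}2^{(i-l)(1/8-1/6)}\leq Cq^{2/3}.
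\]
Now (ii) follows from $\min\{Z^2,|Z|^{3/2}\}\leq4(|Z'|^2+|Z''|^{3/2})$.

\item Since $|G_i|\leq(3\delta)^{-1/2}$, we have $|Z|\leq C\sqrt k\,2^{(J-l)/8}$. If $J\geq l+2$, then~\eqref{eq:decay} with $i=J$ gives $2^{J-l-2}\leq k$. This inequality is trivial if $J=l+1$. Hence $|Z|\leq Ck^{5/8}\leq Ck$. \qed
\end{enumerate}

\subsection*{Proof of Lemma~\ref{lem:unif}}

Condition on calibration rows for which Lemma~\ref{lem:gain} holds. The rows $H_1,\dots,H_N$ remain independent copies of $X$. Let $\E_N$ denote the average over them, and put $\gamma=1/600$.

\emph{Step 1: large gains.} Choose an absolute constant $M\geq1$ with $2C_0/\sqrt M\leq\gamma$. Put $A_j=Z_j\mathbf 1\{|Z_j|\leq M\}$ and $B_j=Z_j-A_j$. By Lemma~\ref{lem:gain},
\[
\E|B_j|\leq\frac{C_0k_j}{n\sqrt M},\qquad|B_j|\leq C_0k_j,\qquad\E A_j^2\leq\frac{C_0k_j\sqrt M}{n}.
\]
The function $|B_j|$ depends on the test triple only through $k_j$. By Chernoff's bound, $\E_N|B_j|\leq2C_0k_j/(n\sqrt M)$ for all pairs $(j,k_j)$, except with probability $n^2\exp(-N/(3n\sqrt M))$. Then, for all test triples,
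\begin{align}\label{eq:B}
\E\sum_j|B_j|\leq\gamma,\qquad\E_N\sum_j|B_j|\leq2\gamma.
\end{align}
Define $W_A$ by~\eqref{eq:work} with $A_j$ in place of $Z_j$. For every $\eta$ we have $|W-W_A|\leq\sum_j|B_j|$.

\emph{Step 2: an envelope.} Every test triple has $\Psi(d)\leq5/4$. Put $b_j=\lceil n\psi_j(d_j)\rceil$, so that $\sum_jb_j\leq3n$. Let $d_j^+=\sup\{t:\psi_j(t)\leq b_j/n\}$ and $\chi_j=\chi(d_j^+X_j)$, with $\chi_j=1$ if $d_j^+=\infty$. Then $\chi(d_jX_j)\leq\chi_j$ and $\sum_j\E\chi_j^2\leq3$. Define
\[
U(X)\triangleq\Big|\sum_jA_j\Big|+\sum_j(A_j^2+\chi_j^2).
\]
There are at most $16^n\binom{4n}{n}\leq256^n$ such functions.

Both $f=\sigma$ and $f=\sigma'$ satisfy $|f|\leq1$ and $|f(s-t)-f(s)|\leq2\chi(t)$. Use this with $s=Xu+\eta$ and $t=d_jX_j$, together with $2|A_j|\chi_j\leq A_j^2+\chi_j^2$. We get $|W_A|\leq U$ and $|\partial_\eta W_A|\leq U$, and hence
\begin{align}\label{eq:lip}
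|W_A(X,\eta)-W_A(X,0)|\leq\min\{|\eta|,2\}\,U(X).
\end{align}

Since $\E A_j=0$ and $|A_j|\leq M$, Taylor's formula gives
\[
\E\exp(\pm A_j+A_j^2+\chi_j^2)\leq1+C\,\E(A_j^2+\chi_j^2).
\]
By independence, $\E\exp(U)\leq C$. Choose an absolute constant $K$ such that $\E\exp(U-K)\leq\gamma/2$ for all envelopes. Then $\E\exp((U-K)_+)\leq1+\gamma/2$. By Markov's inequality and a union bound, all envelopes satisfy
\begin{align}\label{eq:U}
\E(U-K)_+\leq\gamma/2,\qquad\E_N(U-K)_+\leq\gamma,
\end{align}
except with probability $256^n\exp(-\gamma N/2)$.

Set $\varepsilon=\gamma/(5K)$. For admissible $\eta$, the average of $\min\{|\eta_i|,2\}$ over $i\leq N$ is at most $5\varepsilon$. Thus~\eqref{eq:lip} and~\eqref{eq:U} give
\begin{align}\label{eq:pert}
\frac1N\sum_{i\leq N}|W_A(H_i,\eta_i)-W_A(H_i,0)|\leq5\varepsilon K+2\gamma=3\gamma.
\end{align}

\emph{Step 3: uniform convergence.} We use two standard facts.
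\begin{itemize}
\item Any $s\geq k$ real polynomials of degree at most $2$ in $k$ variables have at most $(Cs/k)^k$ sign patterns~\cite{Warren,GJ}.
\item For a class of sets of VC dimension $D$, the empirical probabilities from $N$ samples are uniformly within $C\sqrt{D/N}+t$ of the true ones, except with probability $\exp(-2Nt^2)$. This is the VC law of large numbers combined with the bounded differences inequality~\cite{Vershynin}.
\end{itemize}
Consider the sets $\{X:W_A(X,0)>\theta\}$, where $\xi$ takes its at most $16^n$ values and $(u,d,\theta)\in\R^{2n+1}$ is arbitrary. Fix $\xi$ and $s\geq2n+1$ points $X$. The signs of the $3ns$ affine functions $Xu-d_jX_j-b$, $b\in\{-2,0,2\}$, divide the parameter space into at most $(Cs)^{2n}$ classes. On each class, the $s$ membership conditions are polynomial inequalities of degree at most $2$. If the points are shattered, it follows that $2^s\leq16^n(Cs)^{4n+1}$. Hence $D\leq Cn\log n$.

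Let $\overline W$ be $W_A(\cdot,0)$ clipped to $[-K,K]$. Integrating over $\theta\in[-K,K]$ and using $m\geq Cn\log n$, we obtain
\begin{align}\label{eq:vc}
|\E_N\overline W-\E\overline W|\leq\gamma
\end{align}
for all test triples, except with probability $\exp(-cm)$.

\emph{Step 4: conclusion.} We have $|\overline W-W_A(\cdot,0)|\leq(U-K)_+$. Lemma~\ref{lem:mean}, \eqref{eq:B} and~\eqref{eq:U} give $\E\overline W\geq1/64-3\gamma/2$. Applying~\eqref{eq:vc}, \eqref{eq:U}, \eqref{eq:pert} and~\eqref{eq:B} in turn,
\[
\frac1N\sum_{i\leq N}W(H_i,\eta_i)\geq\frac1{64}-\Big(\frac32+1+1+3+2\Big)\gamma>0.
\]
For $m\geq Cn\log n$ with $C$ large, the exceptional probabilities, including that of Lemma~\ref{lem:gain}, sum to at most $\exp(-cm/n)$. \qed

\begin{thebibliography}{99}
\bibitem{Fawzi} H.~Fawzi, P.~Tabuada and S.~Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.
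\bibitem{HMX} D.~Han, Y.~Mo and L.~Xie, ``Convex optimization based state estimation against sparse integrity attacks,'' arXiv:1511.07218, 2015.
\bibitem{HJKP} X.~He, J.~Jure\v{c}kov\'a, R.~Koenker and S.~Portnoy, ``Tail behavior of regression estimators and their breakdown points,'' \emph{Econometrica}, vol.~58, 1990.
\bibitem{MM} I.~Mizera and C.~H. M\"uller, ``Breakdown points and variation exponents of robust M-estimators in linear models,'' \emph{Ann. Statist.}, vol.~27, 1999.
\bibitem{HMX2} D.~Han, Y.~Mo and L.~Xie, ``Towards a unified resilience analysis: State estimation against integrity attacks,'' arXiv:1604.07549, 2016.
\bibitem{GSS} A.~Giloni, B.~Sengupta and J.~Simonoff, ``A mathematical programming approach for improving the robustness of LAD regression,'' working paper, New York University, 2004.
\bibitem{CT} E.~Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.
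\bibitem{DMT} C.~Dwork, F.~McSherry and K.~Talwar, ``The price of privacy and the limits of LP decoding,'' in \emph{Proc. STOC}, 2007.
\bibitem{KKM} A.~Klivans, P.~Kothari and R.~Meka, ``Efficient algorithms for outlier-robust regression,'' in \emph{Proc. COLT}, 2018.
\bibitem{PJL} A.~Pensia, V.~Jog and P.-L. Loh, ``Robust regression with covariate filtering: Heavy tails and adversarial contamination,'' arXiv:2009.12976, 2020.
\bibitem{Forster} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. System Sci.}, vol.~65, 2002.
\bibitem{HM} M.~Hardt and A.~Moitra, ``Algorithms and hardness for robust subspace recovery,'' in \emph{Proc. COLT}, 2013.
\bibitem{DPT} I.~Diakonikolas, J.~Park and C.~Tzamos, ``ReLU regression with Massart noise,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{BM} G.~W. Brown and A.~M. Mood, ``On median tests for linear hypotheses,'' in \emph{Proc. Second Berkeley Symp.}, 1951.
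\bibitem{JV} I.~M. Johnstone and P.~F. Velleman, ``The resistant line and related regression methods,'' \emph{J. Amer. Statist. Assoc.}, vol.~80, 1985.
\bibitem{CH} V.~Chernozhukov and C.~Hansen, ``An IV model of quantile treatment effects,'' \emph{Econometrica}, vol.~73, 2005.
\bibitem{KW} H.~Kaido and K.~W\"uthrich, ``Decentralization estimators for instrumental variable quantile regression models,'' \emph{Quant. Econ.}, vol.~12, 2021.
\bibitem{LZ} P.~Li and C.-H. Zhang, ``Exact sparse recovery with L0 projections,'' in \emph{Proc. KDD}, 2013.
\bibitem{JS} W.~B. Johnson and G.~Schechtman, ``Embedding $l_p^m$ into $l_1^n$,'' \emph{Acta Math.}, vol.~149, 1982.
\bibitem{Deimling} K.~Deimling, \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{HR} C.~R. Hobby and J.~R. Rice, ``A moment problem in $L_1$ approximation,'' \emph{Proc. Amer. Math. Soc.}, vol.~16, 1965.
\bibitem{Warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
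\bibitem{GJ} P.~Goldberg and M.~Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol.~18, 1995.
\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
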